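# A Fourth-Root Law for Linear Markov Decision Processes with Multiple Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider episodic linear Markov decision processes (MDPs) in which each episode comes with one of $N$ known reward functions, drawn i.i.d., and the learner competes with the optimal policy for that reward. For $N=1$ the minimax regret is $\tilde\Theta(d\sqrt{H^3K})$, where $d$ is the feature dimension, $H$ the horizon and $K$ the number of episodes. We show that additional rewards have a polynomial price, although only the shared dynamics are unknown. For $N\le\sqrt H$ and large $d$ and $K$, the minimax regret is $\tilde\Theta(N^{1/4}d\sqrt{H^3K})$. When the number of actions $|\mathcal A|$ lies between $H$ and $2^{d/H}$, we determine it for every $N$: it is $\tilde\Theta(\min\{N,H\}^{1/4}\sqrt{dH^3K\log|\mathcal A|})$. With no restriction on rewards or actions, it lies between $dH^{13/8}\sqrt K$ and $dH^{5/3}\sqrt K$, up to logarithms. The upper bounds are attained in polynomial time, using regression weights that depend on the task or on the next state.

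## 1 Introduction

An agent that learns an environment is usually asked to do more than one thing in it. A robot is sent to a different place in each episode, and a service faces users with different preferences. If all these rewards are known, how much does their variety cost? In tabular MDPs it costs almost nothing: the sample complexity of solving $N$ prescribed tasks grows only logarithmically in $N$ (Zhang, Ma and Singla, 2020; Li et al., 2024).

For linear MDPs (Yang and Wang, 2019; Jin et al., 2020), the case of one reward is settled. LSVI-UCB++ (He et al., 2023) has regret $\tilde O(d\sqrt{H^3K})$, which matches the lower bound of Zhou et al. (2021). It weights each transition by the inverse variance of the *optimal value function*, so the reward decides how much a transition is worth. A sample that is nearly noiseless for one reward may be very noisy for another.

Two approaches are available for several rewards. Running one copy of LSVI-UCB++ per reward costs a factor $\sqrt N$. Pooling all data without weights (Amani et al., 2022) costs a factor of at least $\sqrt{dH}$ in the known bound. No known lower bound requires any loss. We therefore ask:

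> *Does the minimax rate for linear MDPs survive when the known reward varies between episodes? If not, what is the price of $N$ rewards?*

It does not survive. Our results are the following.

- **The price is $N^{1/4}$.** For $N\le\sqrt H$ we prove matching upper and lower bounds of order $N^{1/4}d\sqrt{H^3K}$. The lower bound uses only uniformly drawn goal-reaching tasks with linear rewards.
- **The price saturates.** For $H\le|\mathcal A|\le2^{d/H}$ it is $\min\{N,H\}^{1/4}$ for every $N$, including $N=\infty$. For arbitrary action sets it saturates between $H^{1/8}$ and $H^{1/6}$.
- **Two weighting rules give the upper bounds.** For few tasks, we count a task's own samples about $\sqrt N$ times as heavily as the others. For many tasks, we let the weights depend on the next state while keeping the estimator essentially unbiased.

Table 1 compares the leading terms, in the worst case over action sets.

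| Result | Rewards | Regret |
|---|---|---|
| LSVI-UCB++ (He et al., 2023), one copy per reward | $N$, any order | $\tilde O(N^{1/2}d\sqrt{H^3K})$ |
| Lifelong-LSVI (Amani et al., 2022) | linear in $d'$ features, any order | $\tilde O(\sqrt{(d^3+dd')H^4K})$ |
| **Theorem 5.1** | $N$, i.i.d. | $\tilde O(\min\{N^{1/4},H^{1/6}\}\,d\sqrt{H^3K})$ |
| Lower bound (Zhou et al., 2021) | one | $\Omega(d\sqrt{H^3K})$ |
| **Theorem 5.2** | $N$, i.i.d. | $\Omega(\min\{N^{1/4},H^{1/8}\}\,d\sqrt{H^3K})$ |

*Table 1: Regret in linear MDPs with several known rewards.*

**Notation.** We write $[n]=\{1,\dots,n\}$ and $\|x\|_A=\sqrt{x^\top Ax}$, and $[x]_{[a,b]}$ is the projection of $x$ onto $[a,b]$. The symbols $O$ and $\Omega$ hide absolute constants, and a tilde also hides powers of $\log(dHK)$. The factor $\log|\mathcal A|$ is never hidden.

## 2 Related Work

**Linear MDPs with one reward.** Jin et al. (2020) proved regret $\tilde O(\sqrt{d^3H^4K})$. He et al. (2023) and Agarwal et al. (2023) reached the optimal rate, and Zhao et al. (2026) refined it to a variance-dependent bound. The latter analyses are built around one fixed optimal value function.

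**Several rewards with shared dynamics.** Wu et al. (2021) determine the tabular regret for adversarially chosen combinations of objectives. The closest work to ours is Amani et al. (2022), who study the same regret in linear MDPs. They allow adaptive task sequences, whereas we assume i.i.d. tasks and seek the sharp rate. Reward-free exploration (Wang et al., 2020; Wagenmaker et al., 2022) and its tabular versions with a finite list of rewards (Zhang, Ma and Singla, 2020; Li et al., 2024; Chen and Zhang, 2026) measure sample complexity instead of regret.

**Tools we borrow.** Uncertainty-dependent weights come from He et al. (2022) and Zhou and Gu (2022), and Lemma D.2(b) is a variant of an inequality of Zhao et al. (2023). We use reference value functions (Zhang, Zhou and Ji, 2020), the total variance argument (Azar et al., 2017), and a warm-up in the style of Wang et al. (2020). Held-out data give the factor $\sqrt{\log|\mathcal A|}$, as in Auer (2002). Wagenmaker and Jamieson (2022) also design experiments through a regret minimizer. The hypercube of actions in our lower bound follows Zhou et al. (2021).

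## 3 Preliminaries

The MDP has a measurable state space $\mathcal S$, a finite action set $\mathcal A$ with $|\mathcal A|\ge2$, and unknown kernels $\mathbb P_1,\dots,\mathbb P_H$. We write $\mathbb P_hV(s,a)$ for the expectation of $V$ at the next state.

**Definition 3.1.** The MDP is *linear* if $\mathbb P_h(\cdot|s,a)=\langle\phi(s,a),\theta_h(\cdot)\rangle$ for a known $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$ and unknown vector measures $\theta_h$. We assume $\|\phi\|_2\le1$, and $\|\int V\,d\theta_h\|_2\le\sqrt d$ whenever $|V|\le1$.

There are at most $N\le\infty$ *tasks*. Task $z$ has known rewards $r_h^z:\mathcal S\times\mathcal A\to[0,1]$, not necessarily linear, and optimal value function $V^{*,z}$. Episode $k$ starts by revealing a task and an initial state $(z_k,s_1^k)$, drawn independently of the past from a fixed unknown distribution.

**Definition 3.2.** The regret is
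$$\mathrm{Regret}(K)=\mathbb E\sum_{k=1}^K\Big[V_1^{*,z_k}(s_1^k)-\sum_{h=1}^Hr_h^{z_k}(s_h^k,a_h^k)\Big].$$

A *policy* maps $(z,h,s)$ to an action. A *mixture* draws a policy at the start of the episode. A *query* is a tuple $\xi=(z,h,s,a)$. We put $\phi_\xi=\phi(s,a)$ and write $\xi^{z'}$ for $\xi$ with its task replaced by $z'$. If an episode played with $\pi$ visits the queries $\xi_1,\dots,\xi_H$, we set
$$\langle\pi,c\rangle=\mathbb E_\pi\sum_{h=1}^Hc(\xi_h),$$
where the expectation includes the task and the initial state.

Our rates are expressed through
$$\ell=\min\{d,\log_2|\mathcal A|\},\qquad m_+=\min\{N,H,(dH/\ell)^{2/3}\},\qquad m_-=\min\{N,H,(dH/\ell)^{1/2}\}.$$

## 4 The Proposed Algorithm

Let $C_1$ be the constant of Lemma D.2, and let $C_0$ be a sufficiently large absolute constant. Put
$$\iota=\log K,\quad\Gamma=20\ell\iota,\quad\gamma=K^{-4},\quad B=C_1d^2H\iota,\quad P=\lceil C_0(dH\iota)^5\rceil,\quad T=P^3.$$
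We assume $K\ge P^{100}$. The number $P$ serves only to absorb lower-order factors.

### 4.1 Weighted Ridge Regression

Given features $x_i$ and next states $y_i$ from one stage, and a *threshold* $\alpha\le1$, define
$$\Sigma_1=\gamma\mathbf I,\quad u_i=\|x_i\|_{\Sigma_i^{-1}},\quad\omega_i=\min\{1,\alpha/u_i\},\quad\Sigma_{i+1}=\Sigma_i+\omega_ix_ix_i^\top.\tag{1}$$
The regression vector of a function $W$ is $\hat w_k(W)=\Sigma_k^{-1}\sum_{i<k}\omega_ix_iW(y_i)$.

Let $\Lambda_\alpha(u)=\min\{u^2,\alpha u\}$, so that $\Lambda_\alpha(u_i)=\omega_iu_i^2$. Then
$$\omega_iu_i\le\alpha,\qquad u\le\alpha+\Lambda_\alpha(u)/\alpha,\qquad\sum_{i\le K}\min\{1,\Lambda_\alpha(u_i)\}\le12d\iota.\tag{2}$$
The last inequality is the elliptical potential lemma (Abbasi-Yadkori et al., 2011, Lemma 11).

An *envelope* is a family $U_h:\mathcal S\to[0,H]$ with $U_{H+1}=0$ and $\mathbb P_hU_{h+1}(s,a)\le U_h(s)$ for all $s,a,h$. We write $U(\xi)=U_h(s)$, and $\bar U$ for the mean of $U_1$ at the initial state.

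The optimistic value iteration $\mathrm{OVI}(c,U,\alpha,\rho,n)$ plays $n$ episodes to maximize a known objective $c$. It applies (1) at each stage, using only its own data. In episode $k$, let $u_k(\xi)=\|\phi_\xi\|_{\Sigma_{k,h}^{-1}}$ and
$$b_k(\xi)=\min\{U(\xi),\rho\Lambda_\alpha(u_k(\xi))\},\qquad\beta_k=P\alpha\Big(1+\sum_{i<k}\sum_hU_h(s_h^i)\Big)^{1/2}.$$
Starting from $W_{k,H+1}^z=0$, it computes
$$Q_k(\xi)=c(\xi)+16b_k(\xi)+\big[\phi_\xi^\top\hat w_{k,h}(W^z_{k,h+1})+\beta_ku_k(\xi)\big]_{[-20(H-h)U(\xi),\,20(H-h)U(\xi)]}$$
and $W_{k,h}^z(s)=\max_aQ_k(z,h,s,a)$. It then plays the greedy policy $\pi_k$, which is defined for every task.

### 4.2 Reference Value Functions

The warm-up runs $\mathrm{OVI}(0,H,K^{-1/4},BK^{1/4},n_0)$, with the constant envelope $H$ and $n_0=\lceil\sqrt K\rceil$. Its value functions do not depend on the task. From then on we use
$$U_h=\big[K^{-1/5}+\min_kW_{k,h}\big]_{[0,H]}\qquad(h\le H).$$
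With all the warm-up data and $\bar V^z_{H+1}=0$, define the *reference* values
$$v(\xi)=[\phi_\xi^\top\hat w_h(\bar V_{h+1}^z)]_{[0,H-h]},\qquad\bar V_h^z(s)=\max_a\{r_h^z(s,a)+v(z,h,s,a)\}.$$
Define also
$$g(\xi)=\bar V_h^z(s)-r_h^z(s,a)-v(\xi),\qquad f_\xi(y)=\bar V_{h+1}^z(y)-v(\xi),\qquad e(\xi)=\mathbb P_hf_\xi(s,a).$$
By telescoping, the expected return of $\pi$ is $\langle\pi,e-g\rangle$ plus a constant that does not depend on $\pi$. The function $g\ge0$ is known, so it remains to learn the *residual* $e$.

We also thin out the actions. Partition the unit ball into at most $K^{3d}$ cells of diameter $K^{-2}$. At each $(z,h,s)$, retain one action of largest reward among those with features in each cell, and one action with $g=0$. At most $K^{4\ell}$ actions are retained, and the optimal value drops by at most $H^2\sqrt dK^{-2}\le1/K$. After the warm-up, all policies and all maxima in OVI use retained actions only.

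### 4.3 Weights That Depend on the Task or the Next State

We distinguish three cases:

- **Case A:** $m_+=N$.
- **Case B:** $m_+=H<N$.
- **Case C:** $m_+<\min\{N,H\}$.

Let $L=H$ in Cases A and B, and $L=m_+$ in Case C. Put
$$\lambda=\sqrt{m_+},\qquad\tau=\sqrt{dH/(LT)},$$
and note that $(1+\lambda)\tau\le1$. Algorithm 1 marks some queries as *hard*, with indicator $I(\xi)$.

A *batch* of length $t-1$ for mixtures $\mu_1,\dots,\mu_{t-1}$ consists of one fresh episode from each. Fix a stage $h$. Let $\xi_i$, $z_i$ and $y_i$ be the query, task and next state of episode $i$, and put $x_i=I(\xi_i)\phi_{\xi_i}$. Apply (1) with threshold $\tau$, and define
$$F_i(z,y)=\begin{cases}1+\lambda\mathbb 1\{z_i=z\}&\text{in Case A},\\1+\lambda f_{\xi_i}(y)^2/H^2&\text{in Cases B and C},\end{cases}\qquad\Sigma_t(z,y)=\gamma\mathbf I+\sum_{i<t}\omega_iF_i(z,y)x_ix_i^\top.$$

For a hard query $\xi=(z,h,s,a)$, let $u(\xi)=\|\phi_\xi\|_{\Sigma_t^{-1}}$, $\omega(\xi)=\min\{1,\tau/u(\xi)\}$ and
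$$k_i(y)=\omega_iF_i(z,y)\,\phi_\xi^\top\Sigma_t(z,y)^{-1}x_i.$$
The batch estimate $\hat e(\xi)$ is given by
$$\begin{aligned}&\text{Case A:}&&G_i=k_if_{\xi_i^z}(y_i),&&\hat e(\xi)=\textstyle\sum_{i<t}G_i+\sum_{i<t}k_iv(\xi_i^z)-v(\xi),\\&\text{Cases B, C:}&&G_i=k_i(y_i)f_\xi(y_i),&&\hat e(\xi)=\textstyle\sum_{i<t}G_i.\end{aligned}$$
In Case A the coefficient $k_i$ does not depend on $y$.

Let $S(\xi)=\mathbb 1\{u(\xi)\le1\}\sum_{i<t}G_i^2$. The *score* of a hard query is
$$\psi(\xi)=\psi'(\xi)+\psi''(\xi),\qquad\psi'=\frac{L\,\omega(\xi)S(\xi)}{\lambda\tau^2H^2},\qquad\psi''=\frac{\min\{1,\Lambda_\tau(u(\xi))\}}{\tau^2}.\tag{3}$$
Other queries have score zero. A high score means that the batch estimates $e(\xi)$ poorly.

### 4.4 Phased Design

The algorithm maintains a lower confidence bound $\underline e$ on the residual. It stops after $K$ episodes.

**Algorithm 1.** Run the warm-up and set $\underline e=-U$. In phase $j=1,2,\dots$, put
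$$n=2^jn_0,\quad M=\lceil n/T\rceil,\quad\varepsilon=\sqrt{\lambda\Gamma dH^3/n},\quad\kappa=7\varepsilon/L,\quad c=\underline e-g,$$
and perform the following steps.

1. **Coarse intervals.** Run $\mathrm{OVI}(c,U,\alpha_1,\rho_1,n)$ with $\alpha_1=P/\sqrt n$ and $\rho_1=B/\alpha_1$. Let $u^{(1)}$ and $b^{(1)}$ be its final functions $u_{n+1}$ and $b_{n+1}$. Using all data of this call, give each query the interval with center $\phi_\xi^\top\hat w_h(\bar V_{h+1}^z)-v(\xi)$ and radius $Bu^{(1)}(\xi)$.

2. **Hard queries.** In Cases A and B, all queries are hard. In Case C, run $\mathrm{OVI}(c,U,\alpha_2,\rho_2,n)$ with $\alpha_2=\sqrt{dH/(Ln)}$ and $\rho_2=5\kappa/\alpha_2^2$. Define $u^{(2)}$, $b^{(2)}$ and the centers as in Step 1. Give each query the interval of radius $B_{z,h}u^{(2)}(\xi)$, where
$$B_{z,h}=C_1\alpha_2\iota\Big(H^2+2\sum_{i\le n}\big[f_{\xi_i^z}(y_i)^2+U(\xi_i)^2\big]\Big)^{1/2}$$
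is computed from the stage-$h$ data of this call. A query is hard if $u^{(2)}(\xi)>\alpha_2$.

3. **Design.** For $t=1,\dots,T$, play $P^8$ batches of length $t-1$ and let $\hat\Psi_t$ be their average score. Then run $\mathrm{OVI}(c+16\kappa(\hat\Psi_t-4I),U,\alpha_1,0,M)$, and let $\mu_t$ be the uniform mixture of its policies.

4. **Fine intervals.** Play $M$ batches of length $T$. For each $t\in[T]$ and each hard $\xi$, truncate the batches to length $t-1$. Select the $\lceil M/2\rceil$ batches with the smallest $u(\xi)$, breaking ties by index. If all selected batches have $u(\xi)\le1$, give $\xi$ the interval centered at their average $\hat e(\xi)$, with radius
$$\frac2M\Big(3\sqrt{\Gamma\textstyle\sum_{\text{selected}}S(\xi)}+2H\Gamma\Big)+\frac1K.$$

5. **Update.** Let $\underline e(\xi)$ be the largest lower endpoint among this phase's intervals for $\xi$, projected onto $[-U(\xi),U(\xi)]$.

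## 5 Main Results

**Theorem 5.1.** For every linear MDP, every distribution of tasks and initial states, and $K\ge P^{100}$, Algorithm 1 satisfies
$$\mathrm{Regret}(K)=O\big(m_+^{1/4}\sqrt{d\ell H^3K}\,\log^{5/2}K\big).$$

**Theorem 5.2.** Let $H\ge8$, $d\ge\max\{24,m_-^{3/2}\}$, $|\mathcal A|\ge\max\{2,m_-\}$ and $K\ge d^2H^2$. For every algorithm there is a linear MDP with at most $N$ tasks on which
$$\mathrm{Regret}(K)=\Omega\big(m_-^{1/4}\sqrt{d\ell H^3K}\big).$$
In this instance the initial state is fixed, the task is uniform, and all rewards are linear in $\phi$.

Since $m_+=m_-$ when $N\le\sqrt H$ or $\ell\le d/H$, we obtain the following rates.

**Corollary 5.3.** Under the conditions of both theorems, the minimax regret is

1. $\tilde\Theta(N^{1/4}\sqrt{d\ell H^3K})$ if $N\le\sqrt H$, which is $\tilde\Theta(N^{1/4}d\sqrt{H^3K})$ in the worst case over action sets;
2. $\tilde\Theta(\min\{N,H\}^{1/4}\sqrt{dH^3K\log|\mathcal A|})$ for every $N$, if $|\mathcal A|\le2^{d/H}$.

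**Remark 5.4.** Outside these ranges the bounds need not match. Apart from logarithms, they differ by at most $H^{1/16}$, and by at most $H^{1/24}$ when $\ell=d$. The requirement on $K$ in Theorem 5.1 is polynomial in $d$ and $H$, and independent of $|\mathcal S|$, $|\mathcal A|$ and $N$. Its degree is very large and has not been optimized.

**Computational Complexity.** All functions are evaluated on demand. The reference values of a task take one pass of least-squares value iteration. The values $\underline e(\xi)$ and $\hat\Psi_t(\xi)$ are explicit functions of stored transitions and reference values, so there is no recursion across phases. Each policy takes one further pass of value iteration. The total time is therefore $\mathrm{poly}(d,H,K,|\mathcal A|)$.

## 6 Overview of Key Techniques

This section is informal. The proofs are in the appendices.

### 6.1 Why the Fourth Root

Suppose that each feature direction is used by $q$ of the $N$ tasks. A task that relies on its own samples discards all but a $1/q$ fraction of the data, which inflates its variance by $q$.

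Alternatively, it can use everyone's samples. Its value function has total variance $O(H^2)$ along *any* policy, including those of other tasks. Another task meets its directions in about a $q/N$ fraction of steps, so concentrating the whole variance there inflates it by at most $N/q$.

The better option costs $\min\{q,N/q\}\le\sqrt N$ in variance, hence $N^{1/4}$ in regret. The weights of Case A achieve this without knowing $q$. The lower bound makes both options equally bad by taking the tasks to be the lines of an affine plane.

### 6.2 Weights That Depend on the Next State

Weights that look at the realized next state normally create bias (see, e.g., Li and Jiang, 2026). We avoid this by using a different Gram matrix for each possible next state $y$. Then $\sum_ik_i(y)x_i\approx\phi_\xi$ for every $y$, and this identity can be integrated against $\theta_h(dy)$.

The weights exploit a simple fact. If $y$ would change the value of task $z_i$ greatly, then $y$ is typically unlikely after $\xi_i$, because that task has bounded total variance. Sample $i$ therefore measures $\theta_h(dy)$ with little noise. Upweighting such samples by $\sqrt H$ caps the price at $H^{1/4}$ for any number of tasks. In Case C, a dimension-free confidence radius handles the well-covered queries, and only about $m_+$ steps per episode need these weights.

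### 6.3 Separating Design from Estimation

The matrices $\Sigma_t(z,y)$ depend on all past tasks and are too complex for a covering argument. We therefore fix the mixtures $\mu_t$ first and estimate from fresh batches. Each $\mu_t$ maximizes pessimistic value plus score. This one optimization bounds both its own suboptimality and the score of the optimal policy. It is cheap because, after the reference values are subtracted, its value functions are small on average.

## 7 Conclusions and Future Work

Known rewards are not free in linear MDPs. Their price grows as the fourth root of their number and then saturates at a power of the horizon. Three questions remain open: the exact saturation level between $H^{1/8}$ and $H^{1/6}$ for exponentially many actions, the rates for adversarially ordered tasks, and a moderate requirement on $K$.

## A Proof of Theorem 5.1

A phase plays at least $2n$ episodes, so every phase that starts has $n\le K$. In the analysis we let the last phase finish, which can only increase the regret. Hidden constants do not depend on $C_0$.

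### A.1 High-Probability Events and Key Lemmas

**Lemma A.1.** Consider a call to OVI, conditionally on its past. Suppose that $U$ is an envelope, $|c|\le3H$, $|\max_ac(z,h,s,a)|\le2U_h(s)$, $n\le K$, $0\le\rho\le K$ and $K^{-1/2}\le\alpha\le\min\{1,P/\sqrt n\}$. For each task $z$, with probability at least $1-K^{-8}$,
$$W_{k,h}^z(s)\ge c(\xi)+16b_k(\xi)+\mathbb P_hW_{k,h+1}^z(s,a)\tag{4}$$
for all $k$ and all $\xi=(z,h,s,a)$ available to the call. Moreover,
$$\mathbb E\sum_kW_{k,1}^{z_k}(s_1^k)\le\mathbb E\sum_k\langle\pi_k,c\rangle+O\big(\rho dH\iota+P^4\sqrt{1+n\bar U}\big).\tag{5}$$

**Lemma A.2.** There is a warm-up event $\mathcal E$ of probability at least $1-K^{-8}$ on which $U$ is an envelope and $U(\xi)\ge K^{-1/5}$ for all $\xi$. Conditionally on $\mathcal E$:

- (a) $\mathbb E\bar U\le3K^{-1/5}$.
- (b) For each $z$, with probability at least $1-2K^{-8}$, all queries of task $z$ satisfy $|e|\le U$.
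- (c) In every later episode, $\mathbb E\sum_hf_{\xi_h}(s_{h+1})^2\le3H^2$. The same holds with $\xi_h^z$ in place of $\xi_h$, for each fixed $z$.

The complement of $\mathcal E$ contributes at most $1$ to the regret. All statements about the phases are conditional on $\mathcal E$.

Within a phase, let $\Psi_t$ be the mean score of a fresh batch for $\mu_1,\dots,\mu_{t-1}$. Let $\bar\psi_t$ be the average score of the $M$ batches of Step 4, truncated to length $t-1$. Let $\mathrm{rad}(\xi)$ be the smallest radius among the intervals for $\xi$.

**Lemma A.3.** For each $(z,h,s)$, with probability at least $1-K^{-7}$, every retained query at $(z,h,s)$ has $|e|\le U$ and all its intervals contain $e$. Also, for every hard $\xi$ and every $t$,
$$\min\{U(\xi),\mathrm{rad}(\xi)\}\le b^{(1)}(\xi)+\kappa(1+\bar\psi_t(\xi)).\tag{6}$$

**Lemma A.4.** Scores lie in $[0,5H^2T]$, and
$$\mathbb E\sup_\pi\langle\pi,|\hat\Psi_t-\Psi_t|\rangle\le1,\qquad\frac1T\sum_{t=1}^T\mathbb E\langle\mu_t,\Psi_t-4I\rangle=O(L\iota).$$

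### A.2 Regret Decomposition

Let $\pi^*$ be optimal among policies that use retained actions, and put
$$\mathrm{gap}(\pi)=\langle\pi^*,e-g\rangle-\langle\pi,e-g\rangle\ge0.$$
An episode played with $\pi$ has regret at most $\mathrm{gap}(\pi)+1/K$. Let $\underline e_j$ be the lower bound after phase $j$, with $\underline e_0=-U$. Define
$$E_j=\mathbb E\langle\pi^*,|e-\underline e_j|\rangle,\qquad\delta=\iota\varepsilon+\sqrt K/n,$$
where $\varepsilon$ and $n$ are those of phase $j$.

Call $(z,h,s)$ *good* if the event of Lemma A.3 holds there; for $j=0$ use Lemma A.2(b). At good triples $\underline e_j\le e$, and for $j\ge1$ also $e-\underline e_j\le2\min\{U,\mathrm{rad}\}$. Everywhere, $|e-\underline e_j|\le2H$. By Lemma D.3, the remaining triples contribute at most $1/K$ to $\mathbb E\langle\pi,|e-\underline e_j|\rangle$, even for a data-dependent $\pi$.

**One call to OVI.** Every call in phase $j$ has objective $\underline e_{j-1}-g+b$, where $b=0$ or $b=16\kappa(\hat\Psi_t-4I)$. We have $|b|\le P^4/\sqrt n\le K^{-1/5}\le U$ and $\min_ag=0$, so Lemma A.1 applies.

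Let the call have length $n'\in\{n,M\}$, and let $\mu$ be the uniform mixture of its policies. By Lemma A.2(a) and Jensen's inequality,
$$P^4\,\mathbb E\sqrt{1+n'\bar U}\,/n'\le2P^7K^{2/5}/n\le\sqrt K/n.$$
Unroll (4) along $\pi^*$, use $b_k\ge b_{n'+1}$, and compare with (5). Replacing $\underline e_{j-1}$ by $e$ costs at most $E_{j-1}$ along $\pi^*$ and at most $1/K$ along $\mu$. Hence
$$\mathbb E\big[\mathrm{gap}(\mu)+\langle\pi^*,b+16b_{n'+1}\rangle\big]\le E_{j-1}+\mathbb E\langle\mu,b\rangle+O\big(\rho dH\iota/n'+\sqrt K/n\big).\tag{7}$$

**Steps 1 and 2.** We have $\rho_1dH\iota/n\le n^{-1/2}$ and $\rho_2dH\iota/n=35\iota\varepsilon$. By (7), both calls have expected average gap at most $E_{j-1}+O(\delta)$, and
$$\mathbb E\langle\pi^*,b^{(i)}\rangle\le E_{j-1}/16+O(\delta),\qquad i=1,2.\tag{8}$$
In Cases A and B define $b^{(2)}=5\kappa$. Then (8) still holds, because $5\kappa H=35\varepsilon$. In all cases $b^{(2)}\ge5\kappa I$, since $5\kappa\le U$.

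In Case C put $\chi(\xi)=B_{z,h}^2/\rho_2$, and otherwise put $\chi=0$. A query that is not hard satisfies
$$\min\{U,\mathrm{rad}\}\le\min\{U,\chi+\rho_2(u^{(2)})^2\}\le\chi+b^{(2)}.\tag{9}$$
Lemma A.2(a,c) gives $\mathbb E\sum_hB_{z,h}^2=O(\alpha_2^2\iota^2nH^2)$ for each $z$. In Case C we have $\ell=dH/L^{3/2}$, so $\varepsilon^2=20\iota d^2H^4/(Ln)$. Therefore
$$\mathbb E\langle\pi^*,\chi\rangle=O\Big(\frac{\iota^2d^2H^4}{Ln\varepsilon}\Big)=O(\iota\varepsilon).\tag{10}$$

**Step 3.** Average (7) over $t$ and apply Lemma A.4. Since $\kappa L=7\varepsilon$,
$$\frac1T\sum_t\mathbb E\big[\mathrm{gap}(\mu_t)+16\kappa\langle\pi^*,\Psi_t-4I\rangle\big]\le E_{j-1}+O(\delta).\tag{11}$$
Together with $\Psi_t\ge0$, $5\kappa I\le b^{(2)}$ and (8), this gives $T^{-1}\sum_t\mathbb E\,\mathrm{gap}(\mu_t)=O(E_{j-1}+\delta)$.

**Contraction.** Average (6) over $t$ and combine it with (9). At good triples,
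$$\tfrac12|e-\underline e_j|\le b^{(1)}+b^{(2)}+\chi+\frac\kappa T\sum_t(\bar\psi_t-4I),$$
and the right side is nonnegative everywhere. Given Step 3, $\bar\psi_t$ has mean $\Psi_t$. So (8), (10) and (11) give
$$E_j\le\tfrac38E_{j-1}+O(\delta).$$

Put $Z=\iota\sqrt{\lambda\Gamma dH^3K}$. In every phase $n\delta\le2Z$, and Lemma A.2 gives $n_0E_0=O(\sqrt K)$. Since $n$ doubles and $2\cdot\frac38<1$, induction yields $2^jn_0E_j=O(Z)$ for all $j$.

**Summation.** In one phase, the OVI calls and Step 4 have regret $O(n(E_{j-1}+\delta))=O(Z)$. The batches of Step 3 cost at most $HP^8T^2\le\sqrt K$. There are $O(\iota)$ phases, and the warm-up costs at most $Hn_0$. The total is $O(\iota Z)$, as claimed. ∎

## B Proof of Lemmas in Appendix A

### B.1 Proof of Lemma A.1

By construction, $|W_{k,h}^z|\le20(H-h+1)U_h$. Since $U$ is an envelope, $\mathbb P_hW_{k,h+1}^z$ lies in the truncation interval of $Q_k$.

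For fixed $z$, the function $W_{k,h}^z$ is determined by a regression vector, the number $\beta_k$ and the matrix $\Sigma_{k,h}^{-1}$. These are $O(d^2)$ parameters of size $K^{O(1)}$. Changing each by at most $x\le1$ changes the function by at most $K^{O(1)}\sqrt x$. So Lemma D.2(a) applies with $R=20H^2$.

Since $(W^z_{k,h+1})^2\le400H^3U_{h+1}$, the bound in that lemma is at most $\beta_k$. Thus, with probability at least $1-K^{-8}$,
$$0\le Q_k-c-16b_k-\mathbb P_hW_{k,h+1}^z\le\min\{2\beta_ku_k,40H^2\}.$$
The left inequality gives (4).

The task $z_k$ is independent of the earlier data. Hence, in episode $k$, the display fails for $z_k$ with probability at most $K^{-8}$, and such failures contribute $O(1)$ in total. Unroll the right inequality along $\pi_k$. By (2), the terms $b_k$ sum to $O((H+\rho)dH\iota)$. Also
$$\min\{2\beta_ku_k,40H^2\}\le2\beta_n\alpha+(2\beta_n/\alpha+40H^2)\min\{1,\Lambda_\alpha(u_k)\}.$$
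By (2), these terms sum to $O(H(\beta_n/\alpha)(n\alpha^2+d\iota))=O(HP^2\beta_n/\alpha)$. The envelope property gives $\mathbb EU_h(s_h^i)\le\bar U$, so $\mathbb E\beta_n/\alpha\le P\sqrt{1+nH\bar U}$. This proves (5). ∎

### B.2 Proof of Lemma A.2

Let $\mathcal E$ be the event (4) for the warm-up. On $\mathcal E$, backward induction gives
$$W_{k,h}(s)\ge b_k(\xi)\ge0\qquad\text{and}\qquad\mathbb P_hW_{k,h+1}(s,a)\le W_{k,h}(s).$$
The second property is preserved by taking minima and adding constants. So $U$ is an envelope, and $U(\xi)\ge K^{-1/5}$.

(a) Bound the minimum over $k$ by the average and apply (5). This gives $\mathbb E[\bar U\mid\mathcal E]\le K^{-1/5}+O(P^4\sqrt HK^{-1/4})\le3K^{-1/5}$.

(b) For fixed $z$, the function $\bar V_{h+1}^z$ is a Lipschitz function of one vector of norm $K^{O(1)}$. Apply Lemma D.2(a) with $R=H$, and note that the norms $u_k$ decrease in $k$. With probability at least $1-K^{-8}$, for all $k$,
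$$|e(\xi)|\le\min\{H,Bu_k(\xi)\}\le BK^{-1/4}+b_k(\xi),$$
where the last step uses (2). On $\mathcal E$ this implies $|e|\le U$.

(c) Evaluate $\bar V$, $v$, $e$ and $f$ for one task along any trajectory. The conditional mean of $f(s_{h+1})^2$ is $\mathbb P_h\bar V_{h+1}^2-v^2-2ve$. Shift the index in the first term and use $0\le v\le\bar V_h\le H$. Then
$$\mathbb E\sum_hf^2\le2H\,\mathbb E\sum_h\big(\bar V_h(s_h)-v+|e|\big)\le2H^2+4H\,\mathbb E\sum_h|e|.$$
The second step substitutes $v=\mathbb P_h\bar V_{h+1}-e$ and telescopes. By (a) and (b), the last expectation is at most $3HK^{-1/5}+2H^2K^{-8}\le H/4$. This also covers the episode's own task, which is independent of the warm-up. ∎

### B.3 Proof of Lemma A.3

**Validity.** The intervals of Steps 1 and 2 are valid by Lemma D.2(a) and (b), respectively. In Step 2 the noise is $f_{\xi_i^z}(y_i)-e(\xi_i^z)$, and Lemma A.2(b) gives $|e|\le U$.

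For Step 4, condition on the earlier steps and on the stage-$h$ queries of all its episodes. The selected batches are then fixed. The next states are independent, with the laws prescribed by $\mathbb P_h$.

Consider a batch with $u(\xi)\le1$. Since $\Sigma_t(z,y)\succeq\Sigma_t\succeq\Sigma_i$,
$$|G_i|\le(1+\lambda)\,\omega_iu_i\,u(\xi)H\le(1+\lambda)\tau H\le H.\tag{12}$$
For every $y$,
$$\sum_{i<t}k_i(y)x_i=\phi_\xi-\gamma\Sigma_t(z,y)^{-1}\phi_\xi,$$
and the last vector has Euclidean norm at most $\sqrt\gamma\,u(\xi)\le K^{-2}$.

Integrate this identity against $f_\xi\,d\theta_h$ in Cases B and C, and against $\bar V_{h+1}^z\,d\theta_h$ in Case A. Bounding the error coordinate by coordinate shows that the conditional bias of $\hat e(\xi)$ is at most $d^{3/2}HK^{-2}\le1/K$.

Now apply Lemma D.1 to the terms $G_i$ of the selected batches. A union bound over $t$ and the retained actions gives failure probability at most $2KTK^{4\ell}e^{-\Gamma}\le K^{-8}$. All failure probabilities together sum to at most $K^{-7}$.

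**Width.** Let $\sigma$ be the largest $u(\xi)$ among the selected batches. Let $\bar\psi'$ and $\bar\psi''$ be the averages of the two terms in (3) over all $M$ batches. At least half of the batches have $u(\xi)\ge\sigma$, so
$$\bar\psi''\ge\min\{1,\Lambda_\tau(\sigma)\}/(2\tau^2).$$

If $\sigma>1$, then $\kappa\bar\psi''\ge\kappa/(2\tau)\ge BP/\sqrt n=B\alpha_1$. Here we used $\kappa\ge7/\sqrt n$ and $P\ge B^2dH$. By (2), $\min\{U,Bu^{(1)}\}\le B\alpha_1+b^{(1)}$, and (6) follows.

If $\sigma\le1$, every selected batch has $1/\omega(\xi)\le\max\{1,\sigma/\tau\}\le1+2\bar\psi''$. Hence
$$\sum_{\text{selected}}S(\xi)\le(1+2\bar\psi'')\,\bar\psi'\,\frac{M\lambda\tau^2H^2}{L}\le(1+\bar\psi_t)^2\,\frac{M\lambda\tau^2H^2}{L}.$$
Since $\tau^2/M\le dH/(Ln)$, the radius in Step 4 is at most $6(1+\bar\psi_t)\varepsilon/L+4H\Gamma/M+1/K$. The last two terms sum to at most $n^{-1/2}\le\varepsilon/L$. This proves (6). ∎

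### B.4 Proof of Lemma A.4

By (12), $\psi'\le4\lambda LT$. Also $\psi''\le\tau^{-2}\le T$. This gives the range of the scores.

At each $(z,h,s)$, Hoeffding's maximal inequality over the retained actions gives
$$\mathbb E\max_a|\hat\Psi_t-\Psi_t|\le5H^2T\sqrt{\Gamma/P^8}\le1/(2dH).$$
Lemma D.3 then yields the first bound.

For the second bound, draw one batch of length $T$, and score each query of episode $t$ using episodes $1,\dots,t-1$. Given the mixtures, the episodes are independent. The expected total score is therefore $\sum_t\langle\mu_t,\Psi_t\rangle$. By (2), the terms $\psi''$ sum to at most $12dH\iota/\tau^2=12LT\iota$.

To bound the terms $\psi'$, fix a stage, an index $i$ and a pair $(z,y)$. Write $A_t=\Sigma_t(z,y)$. If $u_t\le1$, then $\omega_tF_t(z,y)\|x_t\|_{A_t^{-1}}^2\le(1+\lambda)\tau\le1$. The Sherman–Morrison formula gives
$$\omega_tF_t(z,y)(x_t^\top A_t^{-1}x_i)^2\le2\big(\|x_i\|_{A_t^{-1}}^2-\|x_i\|_{A_{t+1}^{-1}}^2\big).$$
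The right side is nonnegative for every $t$. Telescoping and using $\omega_iu_i\le\tau$,
$$\sum_{t>i:\,u_t\le1}\omega_tF_t(z,y)\big(\omega_ix_t^\top A_t^{-1}x_i\big)^2\le2\tau^2.\tag{13}$$
This holds deterministically for all $(z,y)$, so we may take $y=y_i$.

Let $G_{t,i}$ be the term $G_i$ for the query $\xi_t$. Let $X_i=\sum\omega_tG_{t,i}^2$, summed over $t>i$ with $\xi_t$ hard and $u_t\le1$. The terms $\psi'$ of this stage sum to $\frac{L}{\lambda\tau^2H^2}\sum_iX_i$.

*Case A.* If $z_t=z$, then $F_t(z,y)\ge\lambda$. Applying (13) once for each task gives
$$X_i\le\frac{2\tau^2}\lambda\sum_zF_i(z,y_i)^2f_{\xi_i^z}(y_i)^2\le\frac{4\tau^2}\lambda\Big(\sum_zf_{\xi_i^z}(y_i)^2+Nf_{\xi_i}(y_i)^2\Big).$$
Sum over stages and over $i$. By Lemma A.2(c) and $\lambda^2=N$, the terms $\psi'$ have expected sum at most $24LT$.

*Cases B and C.* Here $F_t$ does not depend on $z$, and $f_{\xi_t}(y)^2\le H^2F_t(z,y)/\lambda$. One application of (13) gives
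$$X_i\le\frac{2\tau^2H^2}\lambda F_i(z,y_i)^2I(\xi_i)\le\frac{4\tau^2H^2}\lambda\Big(I(\xi_i)+\frac{\lambda^2f_{\xi_i}(y_i)^2}{H^2}\Big).$$
By Lemma A.2(c) and $\lambda^2=L$, the terms $\psi'$ have expected sum at most $4\sum_i\mathbb E\langle\mu_i,I\rangle+12LT$.

Dividing by $T$ completes the proof in every case. ∎

## C Proof of Theorem 5.2

### C.1 Construction

Let $q$ be the largest power of two with $q^2\le\max\{1,m_-/16\}$, so that $q^2>m_-/64$. The *points* are the elements of $\mathbb F_q^2$, and the tasks are the $q^2$ non-vertical *lines*. For $q=1$ take one point and one line. Each line has $q$ points, each point lies on $q$ lines, and distinct lines share at most one point.

Let $b$ be the smallest power of two with $b\ge\max\{1,8q^4/H\}$. Since $8q^2\le H$, we have $b\le q^2$. Put
$$p=\lceil\ell/8\rceil,\quad D=\frac{q^2}b,\quad J=\Big\lfloor\frac d{2pb}\Big\rfloor,\quad R=\Big\lfloor\frac H{8D}\Big\rfloor,\quad\eta=\frac1{8R},\quad\Delta=\sqrt{\frac{\eta q^3J}{160K}}.$$
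The choice of $b$ gives $R\ge q^2$. Either $b=1$ or $b<16q^4/H\le d/(16\ell)$, so $J\ge1$. The hypotheses also give $6q^3\le d/4$ and $|\mathcal A|\ge\max\{2^p,q^2+1\}$. Finally, $K\ge d^2H^2\ge p^2q^3JR$ gives $p\Delta\le\eta/4$.

Assign to the points distinct pairs (column, time) in $[b]\times[D]$. The unknown parameter consists of vectors $\sigma_{t,y,j,z}\in\{\pm1\}^p$, one for each $t\in[R]$, point $y$, $j\in[J]$ and line $z\ni y$.

An episode has $R$ rounds, each with stages $0,\dots,D+2$. The rounds take at most $H/2$ stages in total. In each round the agent may receive a *ticket* $w$, which is a line; $\bot$ means no ticket. The initial state is $\mathrm{decide}(\bot)$. Round $t$ proceeds as follows.

1. At stage $0$, in $\mathrm{decide}(w)$, the agent chooses a line $z'$ and moves to $\mathrm{wait}(z')$. If $w\ne\bot$, it may instead move to the absorbing state $\mathrm{goal}(w)$.
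2. At stage $i\in[D]$, the state $\mathrm{wait}(z')$ moves to each $\mathrm{test}(z',y,j)$ with $y\in z'$ of time $i$ with probability $1/(J\cdot\#\{y'\in z':\text{time}(y')\ge i\})$. Otherwise it stays. Thus $(y,j)$ is uniform on $z'\times[J]$.
3. In $\mathrm{test}(z',y,j)$, the agent chooses $a\in\{\pm1\}^p$. For each line $z\ni y$, it moves to $\mathrm{hold}(z)$ with probability
$$\Delta\langle a,\sigma_{t,y,j,z}\rangle+\begin{cases}2\eta&\text{if }z=z',\\q\eta&\text{if }z\ne z'.\end{cases}\tag{14}$$
The remaining probability, which is at least $1/2$, goes to $\mathrm{hold}(\bot)$.
4. The state $\mathrm{hold}(w)$ stays until stage $D+2$ and then moves to $\mathrm{decide}(w)$.

One more decision follows the last round, after which waiting states stay forever. Surplus actions duplicate existing ones. Task $z$ pays reward $1$ in $\mathrm{goal}(z)$ during the last $\lfloor H/4\rfloor$ stages.

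### C.2 Linearity

Use one *base* coordinate for each of the following:

- a move to $\mathrm{wait}(z')$;
- a move to, or a stay in, $\mathrm{goal}(z)$;
- being in $\mathrm{wait}(z')$;
- being in $\mathrm{hold}(w)$;
- being in a test state with a given pair $(z',y)$.

There are at most $6q^3\le d/4$ base coordinates. Each state-action pair has entry $1/\sqrt2$ in its own base coordinate. The measure of that coordinate is $\sqrt2$ times the transition law with $\Delta=0$.

Give each column $J$ blocks of $p$ further coordinates, at most $d/2$ in total. The pair $(\mathrm{test}(z',y,j),a)$ has entries $a/\sqrt{2p}$ in block $j$ of the column of $y$. At the stage where $y$ is tested in round $t$, coordinate $l$ of this block has measure
$$\sqrt{2p}\,\Delta\sum_{z\ni y}\sigma_{t,y,j,z}(l)\big(\delta_{\mathrm{hold}(z)}-\delta_{\mathrm{hold}(\bot)}\big).$$
When no point of a column is tested, its block measures vanish. This reproduces (14).

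Test states of $y$ are unreachable at all other stages. At those stages, let their base law put mass $1/2$ on $\mathrm{hold}(\bot)$ and $1/(2q^2)$ on each $\mathrm{hold}(z)$. Since $p\Delta\le1/(32q^2)$, every pair then has a valid transition law at every stage.

We have $\|\phi\|_2\le1$. For $|V|\le1$, each base coordinate of $\int V\,d\theta_h$ is at most $\sqrt2$ in absolute value, and each block coordinate is at most $2\sqrt{2p}\,q\Delta\le1$. The squared norm is therefore at most $d$. In the paying stages, we take the reward of task $z$ to be $\sqrt2$ times the coordinate of $\mathrm{goal}(z)$, so it is linear.

### C.3 Regret

Draw $\sigma$ uniformly. We may assume that the algorithm is deterministic. Fix an episode $k$, and let $z$ be its task.

Choosing line $z$ and the correct signs yields ticket $z$ with probability $\nu^*=2\eta+p\Delta$ per round. Any other line meets $z$ in at most one point, so it yields this ticket with probability at most $\eta+p\Delta$.

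Let $\nu_t\le\nu^*$ be the algorithm's conditional probability of obtaining ticket $z$ in round $t$. Let $\mathcal N_t$ be the event that it has not obtained this ticket earlier in the episode. Then $\Pr(\mathcal N_t)\ge(1-\nu^*)^R\ge1/2$ for every $\sigma$ and $z$.

Reward requires ticket $z$, and the optimal policy misses it with probability $(1-\nu^*)^R$. By telescoping,
$$\Pr(\mathcal N_{R+1})-(1-\nu^*)^R=\sum_t(1-\nu^*)^{R-t}\,\mathbb E[\mathbb 1_{\mathcal N_t}(\nu^*-\nu_t)].$$
The regret of the episode is therefore at least
$$\tfrac12\lfloor H/4\rfloor\sum_t\mathbb E[\mathbb 1_{\mathcal N_t}(\nu^*-\nu_t)].\tag{15}$$

Let $\mathcal H$ be the history at the start of round $t$. If the algorithm chooses line $z$, let $\hat a_{y,j}$ be the vector it would play in $\mathrm{test}(z,y,j)$. Otherwise let $\hat a_{y,j}$ be the all-ones vector. In both cases $\hat a_{y,j}$ is a function of $\mathcal H$, and
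$$\nu^*-\nu_t\ge\frac{2\Delta}{qJ}\sum_{y\in z}\sum_{j\in[J]}\sum_{l\in[p]}\mathbb 1\{\hat a_{y,j}(l)\ne\sigma_{t,y,j,z}(l)\}.\tag{16}$$
This is an equality in the first case. In the second case it follows from $\nu^*-\nu_t\ge\eta\ge2p\Delta$.

Fix $t$, $l$ and $\sigma$. Let $\mathrm{KL}_{z,y,j}$ be the divergence between the laws of $\mathcal H$, given $z_k=z$, before and after flipping $\sigma_{t,y,j,z}(l)$. Only round-$t$ visits to states $\mathrm{test}(z',y,j)$ in earlier episodes contribute, and their law does not depend on $z_k$.

Bound each one-step divergence by the $\chi^2$ divergence. By (14), one visit contributes at most $8\Delta^2/\eta$ if $z=z'$, and at most $12\Delta^2/(q\eta)$ otherwise. Summed over $z\ni y$, a visit contributes at most $20\Delta^2/\eta$. Each episode makes at most one test in round $t$, so
$$\frac1{q^3J}\sum_z\sum_{y\in z}\sum_j\mathrm{KL}_{z,y,j}\le\frac{20K\Delta^2}{\eta q^3J}=\frac18.$$
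By Pinsker's and Jensen's inequalities, the average total variation distance is at most $1/4$.

Consider the event that $\mathcal N_t$ occurs and $\hat a_{y,j}(l)$ is wrong. Its probabilities before and after the flip sum to at least $1/2$ minus the total variation distance. Its average probability over $\sigma,z,y,j$ is thus at least $1/8$. By (15) and (16),
$$\mathrm{Regret}(K)\ge K\lfloor H/4\rfloor Rp\Delta/8$$
on average over $\sigma$.

Finally, $R\ge Hb/(16q^2)$ and $J\ge d/(4pb)$ give
$$(Rp\Delta)^2=\frac{Rp^2q^3J}{1280K}=\Omega\Big(\frac{qd\ell H}K\Big).$$
Some $\sigma$ therefore has regret $\Omega(\sqrt{qd\ell H^3K})$. Since $q=\Omega(\sqrt{m_-})$, the theorem follows. ∎

## D Auxiliary Lemmas

The first lemma is a standard empirical form of Freedman's inequality.

**Lemma D.1.** Let $X_1,\dots,X_K$ be adapted with $|X_i|\le R$, and let $x\ge1$. With probability at least $1-2Ke^{-x}$, for all $k$,
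$$\Big|\sum_{i\le k}(X_i-\mathbb E_{i-1}X_i)\Big|\le3\sqrt{x\textstyle\sum_{i\le k}X_i^2}+2Rx.$$

*Proof.* Write $Y$ for the centered sum and $S=\sum_{i\le k}X_i^2$. For $|u|\le1/2$ we have $e^{u-u^2}\le1+u$. Hence $\exp(\pm\vartheta Y-\vartheta^2S)$ is a supermartingale for $0<\vartheta\le1/(2R)$.

Ville's inequality gives $|Y|\le\vartheta S+x/\vartheta$ simultaneously for $\vartheta=2^{-j}/R$, $j\in[K]$. Take the largest such $\vartheta$ that does not exceed $\sqrt{x/S}$. ∎

**Lemma D.2.** Apply (1), with $K^{-1/2}\le\alpha\le1$, to at most $K$ adaptively collected transitions of stage $h$. Let $1\le R\le K$ and $w(W)=\int W\,d\theta_h$. There is an absolute constant $C_1$ such that each of the following holds with probability at least $1-K^{-9}$.

(a) Let $\mathcal W$ be a fixed class of functions bounded by $R$, with a sup-norm $K^{-6}$-cover of size $\exp(O(d^2\iota))$. For all $k$ and all $W\in\mathcal W$,
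$$\|\hat w_k(W)-w(W)\|_{\Sigma_k}\le C_1d^2\iota\min\Big\{R,\ \alpha R+\alpha\sqrt{\textstyle\sum_{i<k}W(y_i)^2}\Big\}.$$

(b) Fix $W$ with $|W|\le R$, and put $\eta_i=W(y_i)-x_i^\top w(W)$. For all $k$,
$$\|\hat w_k(W)-w(W)\|_{\Sigma_k}\le C_1\alpha\iota\sqrt{R^2+\textstyle\sum_{i<k}\eta_i^2}.$$

*Proof.* Let $Y_k=\sum_{i<k}\omega_ix_i\eta_i$. The left sides are at most $\|Y_k\|_{\Sigma_k^{-1}}+\sqrt{\gamma d}\,R$, and the last term is at most $\alpha R$.

(a) We have $\|Y_k\|_{\Sigma_k^{-1}}=\max\{\zeta^\top Y_k:\|\zeta\|_{\Sigma_k}\le1\}$. Every such $\zeta$ satisfies
$$\|\zeta\|_2\le K^2,\qquad|\omega_i\zeta^\top x_i|\le\alpha\ \ (i<k),\qquad\sum_{i<k}(\omega_i\zeta^\top x_i)^2\le1.$$
Apply Lemma D.1 with $x=O(d^2\iota)$ to $X_i=[\omega_i\zeta^\top x_i]_{[-\alpha,\alpha]}W(y_i)$. Do this for every $W$ in the cover and every $\zeta$ in a $K^{-6}$-net of the ball of radius $K^2$.

Rounding to these nets changes each term by at most $2RK^{-6}$. For the maximizing $\zeta$ the truncation is inactive, and $\sum X_i^2\le\min\{R^2,\alpha^2\sum W(y_i)^2\}$. The claim follows.

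(b) For $c>0$ let $\Phi_i=(c^2+\|Y_i\|_{\Sigma_i^{-1}}^2)^{1/2}$. Using $\Sigma_{i+1}\succeq\Sigma_i$ and concavity of the square root,
$$\Phi_{i+1}\le\Phi_i+\zeta_i\eta_i+\frac{\alpha^2\eta_i^2}{2c},\qquad\zeta_i=\frac{\omega_ix_i^\top\Sigma_i^{-1}Y_i}{\Phi_i}.$$
Here $\zeta_i$ is known before $y_i$ is drawn, and $|\zeta_i|\le\alpha$. Apply Lemma D.1 with $x=O(\iota)$ to $\zeta_i\eta_i$, for each $c=2^j\alpha R$ with $0\le j\le K$. Then choose $c$ within a factor two of $\alpha(R^2+\sum_{i<k}\eta_i^2)^{1/2}$. ∎

**Lemma D.3.** For any random nonnegative function $X(z,h,s)$,
$$\mathbb E\sup_\pi\langle\pi,X\rangle\le2dH\sup_{z,h,s}\mathbb EX(z,h,s).$$

*Proof.* Choose features $\phi(s_j,a_j)$ that form a basis of the span of all features, with volume at least half the supremum. This is an approximate barycentric spanner (Awerbuch and Kleinberg, 2008). By Cramer's rule, every feature has coefficients in $[-2,2]$ in this basis. Hence
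$$\mathbb P_h(\cdot|s,a)\le2\sum_j\mathbb P_h(\cdot|s_j,a_j)\qquad\text{for all }(s,a).$$
Under every policy, the law of $(z,s_h)$ is therefore dominated by one deterministic measure of mass at most $2d$. Apply Fubini's theorem and sum over $h$. ∎
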